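# The Carbon Copy onto Dirty Paper Channel with Any State Spectrum and Almost Any Eigenbasis

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the "carbon copy onto dirty paper" channel, a transmitter of power $P$ sends one message to $M$ receivers, each disturbed by a Gaussian state known only to the transmitter. Its capacity has so far been approximated for special state covariances. We treat every $M$, every spectrum $\lambda_1\ge\dots\ge\lambda_M\ge0$ and almost every eigenbasis of the covariance. The capacity is

$$\frac12\log(1+P)-\frac12\sum_{k=1}^{M-1}\frac{\log(1+\min\{\lambda_k,P\})}{k(k+1)}$$

up to a remainder that is $o(\log P)$. We determine the order of this remainder uniformly in $P$ and in the spectrum, with constants that depend on $M$ and on the eigenbasis. It is bounded for $M\le3$ and can be as large as order $\sqrt{\log P}$ for $M=4$. We also prove an outer bound for every fixed matrix of interference gains, and show that it is tight to within $o(\log P)$ for almost all direct gains.

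**Index Terms**—Gel'fand–Pinsker problem; compound channel; carbon copying onto dirty paper; interference alignment.

---

Costa [2] showed, using the theorem of Gel'fand and Pinsker [1], that additive Gaussian interference costs nothing when the transmitter knows it in advance. This fails once the same message must reach several receivers with different interference. The resulting model is the "Carbon Copy onto Dirty Paper" (CCDP) channel of Khisti, Erez, Lapidoth and Wornell [3].

Rini and Shamai [4] approximated its capacity for states with a common variance and a common pairwise correlation. They left open the case of a general jointly Gaussian law. In their setting it is nearly optimal to superimpose a common codeword and codewords pre-coded for one receiver at a time, so that strong states leave a fraction $1/M$ of the interference-free rate.

This paper addresses the general case. For almost every eigenbasis and every spectrum, we find the leading term of the capacity and the order of the next term. The $k$-th eigenvalue enters with weight $1/(k(k+1))$, whatever the number of receivers. For example, for almost every eigenbasis and $M\ge3$, a rank-one state of power at least $P$ gives

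$$\mathcal C=\tfrac14\log P-\Theta\big((\log P)^{(M-3)/(M-2)}\big),$$

where for $M=3$ the last term is to be read as $O(1)$. Time-sharing gives only $\frac1{2M}\log P$. All constants depend on the eigenbasis, and some exceptional eigenbases have a strictly smaller pre-log.

Sec. I defines the model and Sec. II reviews earlier work. Sec. III describes the coding step. Sec. IV treats arbitrary interference gains, Sec. V states the main result, and Sec. VI concludes. Complete proofs are in the appendices.

## I. Channel Model

We allow general direct gains $h_m\neq0$. Over $N$ channel uses, receiver $m\in[M]=\{1,\dots,M\}$ observes

$$Y_m=h_mX+S_m+Z_m,\qquad S_m=\sum_{k=1}^d a_{mk}G_k. \tag{1}$$

The sequences $Z_m$ and $G_k$ are mutually independent, iid and centered Gaussian. The noises have variance $1$. The interferers $G_k$ have variances $\lambda_1\ge\dots\ge\lambda_d\ge0$ and are known non-causally to the transmitter only. The input satisfies $\mathbb E|X|^2\le NP$. The capacity $\mathcal C$ is the supremum of the rates at which all receivers can decode a uniform message $W$ with vanishing error probability.

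The CCDP channel with covariance $\Sigma_S=A\,\mathrm{diag}(\lambda)A^{\mathsf T}$ is the case in which $h=\mathbf 1$, $d=M$ and $A=(a_{mk})$ is orthogonal.

Logarithms are in base two. *Constants, including those in $O(\cdot)$, may depend on $(h,A)$, but not on $P$, $\lambda$ or $N$.*

Put $Q_0=1+P$, $Q_k=1+\min\{\lambda_k,P\}$ for $1\le k\le d$, and $Q_{d+1}=1$. These powers divide the signal range into *layers* of widths

$$w_k=\tfrac12\log(Q_k/Q_{k+1}),\qquad 0\le k\le d.$$

Let $a_k$ be the $k$-th column of $A$ and let $E_k=\mathrm{span}(h,a_1,\dots,a_k)$. For $T\subseteq[M]$, let $r_k(T)$ be the dimension of the projection of $E_k$ onto the coordinates in $T$.

**Definition 1.** Let $T\ne\emptyset$ and $r=r_k(T)$. A *representation* of $(k,T)$ consists of nonzero numbers $\kappa_m$, a matrix $B=(b_{mi})\in\mathbb R^{T\times r}$ and a vector $\theta\in\mathbb R^r$ such that

$$\{(\kappa_mv_m)_{m\in T}:v\in E_k\}=B\,\mathbb R^r,\qquad(\kappa_mh_m)_{m\in T}=B\theta .$$

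The gains $(h,A)$ are *incommensurate* if every $(k,T)$ has a representation in which $\theta_1,\dots,\theta_r$ are linearly independent over the field generated by the entries of $B$.

**Lemma 1.**

(i) For every $A$, the gains $(h,A)$ are incommensurate for Lebesgue-almost every $h$.

(ii) Let $h=\mathbf 1$ and let $A$ be a Haar-distributed orthogonal matrix. Almost surely $r_k(T)=\min\{|T|,k+1\}$ for all $k,T$. Moreover, for $1\le k\le M-2$ and $r=k+1$, the pair $(k,[M])$ has a representation in which:

- the first $r$ rows of $B$ form the identity, row $r+1$ consists of ones, and each later row begins with $1$;
- $\theta_1=1$, and $\kappa_i=\theta_i$ for $i\le r$.

The remaining entries of $B$ form a vector $\xi$ of length

$$\tau_k=k(M-k-2),$$

and $(\xi,\theta_2,\dots,\theta_r)$ has a probability density.

*Proof:* See App. A.

## II. Related Results

• **CCDP channel.** In [3], the capacity for two receivers with independent states of equal variance is found to within $0.78$ bits. It is also shown there that time-sharing is asymptotically optimal for strong independent states. Rini and Shamai obtained constant-gap results for statistically equivalent states [4] and for three receivers with independent states [6]. For rank-one states, they treat in [5] two receivers and a "strong fading" regime, in which successive gains differ by factors of at least $\sqrt{P+1}$. The gains in that regime vary with $P$, whereas ours are fixed.

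• **Compound channels with state.** An inner bound for the compound Gel'fand–Pinsker channel appears in [7]. For $d$ strong interferers whose gains range over a ball, Kao and Sabharwal [8] bound the pre-log from above by $1/(d+1)$.

• **Alignment.** The degrees of freedom of finite-state compound broadcast channels do not collapse as the number of states grows [9], [10]. There the transmitter designs the interference, while in (1) it is Gaussian and imposed. We borrow the use of monomials in the gains from [11], [12], and combine it with Shannon strategies [13] and modulo pre-coding [14]. Etkin and Ordentlich [15] used sumset estimates to show that rational gains reduce the degrees of freedom of interference channels.

• **Sum-difference estimates.** Our second-order outer bound is modelled on Tao's work [16] relating sum-difference exponents to rational complexity. Its key algebraic step, Lemma 3, adapts an interpolation argument of Li [17] from finite sets to volumes.

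• **Results used in the proofs.** For an integer polynomial $p\neq0$, put $\mathrm{size}(p)=\deg p+\log\|p\|_1$, where $\|p\|_1$ is the sum of the absolute values of the coefficients. Put $\mathrm{size}(0)=0$.

**(R1)** (Edmonds [18].) For a matroid with rank function $r$, every $x\ge0$ with $\sum_{m\in T}x_m\le r(T)$ for all $T$ is a convex combination of indicators of independent sets.

**(R2)** (Mikhailov [19].) For almost every $\xi\in\mathbb R^\tau$ there is a constant $c$ such that $\log|p(\xi)|\ge-c\,\mathrm{size}(p)^{\tau+1}$ for all nonzero integer polynomials $p$.

**(R3)** (See [20, Chs. 2 and 6].) Let $\mathcal U,\mathcal V$ be finite nonempty subsets of an abelian group and let $L\ge2$.

- *Balog–Szemerédi–Gowers.* Suppose that $|\mathcal U|,|\mathcal V|\le n$ and that some set of at least $n^2/L$ pairs in $\mathcal U\times\mathcal V$ has at most $n$ distinct sums. Then some $\mathcal U'\subseteq\mathcal U$ has $|\mathcal U'|\ge L^{-O(1)}n$ and $|\mathcal U'-\mathcal U'|\le L^{O(1)}n$.
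- *Plünnecke–Ruzsa.* If $|\mathcal U-\mathcal U|\le L|\mathcal U|$, then $|\mathcal U+\mathcal U-\mathcal U-\mathcal U-\mathcal U|\le L^5|\mathcal U|$.
- *Ruzsa covering.* At most $|\mathcal V-\mathcal U|/|\mathcal U|$ translates of $\mathcal U-\mathcal U$ are needed to cover $\mathcal V$. The same holds with volumes for compact sets in $\mathbb R^N$.

## III. Pre-coding for Many Receivers in One Layer

We first describe the idea informally for three receivers and one interferer. The noiseless outputs $V_m=X+a_{m1}G_1$ satisfy a relation

$$\theta_1V_1+\theta_2V_2=(\theta_1+\theta_2)V_3.$$

If $\theta_1/\theta_2$ is irrational, the line $x\mapsto(\theta_1x,\theta_2x)$ is dense modulo one. Whatever the state, the transmitter can therefore make $\theta_1V_1\approx U_1$ and $\theta_2V_2\approx U_2$ modulo one, for prescribed phases $U_1,U_2$. The third receiver then sees $U_1+U_2$. Three receivers are freed from the state at the price of two.

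To extend this, fix a representation of $(k,T)$. A *frequency system* consists of reals $\alpha_1,\dots,\alpha_n$ and $\alpha'_1,\dots,\alpha'_{n'}$, together with integers $C_m(p;l,i)$, such that

$$\alpha'_p\,b_{mi}=\sum_{l=1}^nC_m(p;l,i)\,\alpha_l\qquad\text{for all }m,p,i. \tag{2}$$

We require the $\alpha'_p$ to be linearly independent over $\mathbb Q$, and likewise the entries of $\omega=(\alpha_l\theta_i)_{l,i}\in\mathbb R^{nr}$. For positive integers $J,K$ define

$$\Gamma=\max_{m,p}\Big(2|\kappa_m\alpha'_p|+\sum_{l,i}|C_m(p;l,i)|\Big),\qquad\Xi=\sum_{q\ne0}\frac1{\max_j|q_j\cdot\omega|},$$

where $q=(q_1,\dots,q_J)$ and each $q_j$ ranges over $\{-K,\dots,K\}^{nr}$.

**Lemma 2.** Suppose that $4K\Xi\le\sqrt{Q/Q'}$. There are a random variable $U$ and a randomized rule producing $X$ from $U$ and $s\in E_k$, with $\mathbb E[X^2\mid U,s]\le Q$, such that

$$I(U;\,h_mX+s_m+\zeta_m)\ge Jn'\log\frac K{5\Gamma},\qquad m\in T. \tag{3}$$

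This holds for every random $s\in E_k$ and every $\zeta_m$ with $\mathbb E\zeta_m^2\le Q'$, however $\zeta_m$ depends on the other variables.

*Proof:* See App. B.

## IV. The Channel with Arbitrary Interference Gains

For a probability distribution $\mu$ on the receivers, define

$$\phi_k(\mu)=\max_{T\ne\emptyset}\frac{\mu(T)}{r_k(T)},\qquad R^*=\min_\mu\sum_{k=0}^dw_k\,\phi_k(\mu). \tag{4}$$

**Theorem 1. Approximate capacity for incommensurate gains.**
For all gains, $\mathcal C\le R^*+O(1)$. If the gains are incommensurate, then for every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that

$$\mathcal C\ge(1-\varepsilon)R^*-c_\varepsilon$$

for all $P$ and $\lambda$. In particular, for every $A$ and almost every $h$, we have $\mathcal C=R^*+o(\log P)$ as $P\to\infty$, uniformly in $\lambda$.

*Proof:* See App. C.

Formula (4) describes a scheduling problem. In layer $k$ the transmitter may serve any set $T$ of receivers, and each of them then obtains rate $w_k/r_k(T)$. The price of a set is its rank rather than its cardinality. The outer bound quantizes the outputs at each power level $Q_k$ and shows that coding across layers gains at most a constant over this schedule's nominal rate.

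## V. The CCDP Channel with Almost Any Eigenbasis

We now state the main result.

**Theorem 2. Capacity of the M-CCDP channel to second order.**
Let $M\ge2$ and $h=\mathbf 1$. For Haar-almost every orthogonal matrix $A$ there are constants $0<c<c'$ with the following property. For every $P\ge0$ and every $\lambda_1\ge\dots\ge\lambda_M\ge0$, the channel with $\Sigma_S=A\,\mathrm{diag}(\lambda)A^{\mathsf T}$ has

$$R^*=\frac12\log(1+P)-\frac12\sum_{k=1}^{M-1}\frac{\log(1+\min\{\lambda_k,P\})}{k(k+1)} \tag{5}$$

and

$$c\,\mathcal E-c'\le R^*-\mathcal C\le c'\mathcal E+c',\qquad\text{where }\ \mathcal E=\sum_{k=1}^{M-3}w_k^{\,\tau_k/(\tau_k+1)}. \tag{6}$$

*Proof:* See App. D.

For the eigenbases covered by the theorem, we note four consequences.

1. For $M\le3$ the sum $\mathcal E$ is empty, so (5) is the capacity to within a constant.
2. For $\Sigma_S=\lambda I$ the weights in (5) add up to $(M-1)/M$ and $\mathcal E=0$. This recovers the rate of [4] for independent states, although with a gap that depends on $M$.
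3. If $1\le k\le M-3$, $\lambda_k\ge P$ and $\lambda_{k+1}=0$, then
$$\mathcal C=\frac{\log P}{2(k+1)}-\Theta\big((\log P)^{\tau_k/(\tau_k+1)}\big).$$
Thus, for $M\ge4$, no expression of the form $a\log P+O(1)$ is within a constant of these capacities.
4. The inner bound uses only the current state sample, so (6) also holds with causal state knowledge.

The exponent reflects a trade-off. To serve all receivers in layer $k$, the transmitter controls on the order of $D^{\tau_k}$ phases, indexed by monomials of degree up to $D$. A fraction of order $1/D$ of them is wasted, and each loses a constant number of bits. The two losses balance when $D^{\tau_k+1}\approx w_k$. The outer bound shows that no code of any block length improves on this order.

**Remark 1.** The words "almost every" cannot be removed. If $M=3$, $a_1\propto(1,2,3)$ and $E_2=\mathbb R^3$, then (5) holds but $R^*-\mathcal C\ge c\,w_1-O(1)$ for some $c>0$. This is shown at the end of App. D.

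## VI. Conclusion

For almost every eigenbasis, the eigenvalues of the state covariance determine both the leading term of the CCDP capacity and the order of the remainder. For arbitrary interference gains and almost all direct gains, the leading term is given by the ranks in (4). We have not determined the constant in the second-order term, the pre-log at exceptional eigenbases, or the capacity when the eigenbasis varies with $P$.

## Appendix A. Proof of Lem. 1

(i) Fix $(k,T)$. Let $E'$ be the projection of $\mathrm{span}(a_1,\dots,a_k)$ onto $\mathbb R^T$. If $E'=\mathbb R^T$, take $B=I$, any $\theta$ with rationally independent entries, and $\kappa_m=\theta_m/h_m$.

Otherwise let the columns of $B'$ be a basis of $E'$ and write $h_T=g+B'u$ with $g\perp E'$. Almost every $h$ has $g\ne0$. Take $\kappa_m=1$, $B=[g,B']$ and $\theta=(1,u)$. For fixed $g$ the entries of $B$ generate a countable field, so the unsuitable $u$ lie in countably many hyperplanes. Fubini's theorem completes the proof.

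(ii) Almost surely $\dim E_k=\min\{k+1,M\}$. For $1\le k\le M-2$, invariance under the rotations fixing $\mathbf 1$ shows that $E_k$ is uniform among the $r$-dimensional subspaces containing $\mathbf 1$. It is therefore almost surely a graph

$$v_m=\sum_{i\le r}t_{mi}v_i\quad(m>r),\qquad\sum_it_{mi}=1, \tag{7}$$

and $(t_{mi})_{m>r,\,i\ge2}$ has a density. Every square minor of $(t_{mi})$ is a nonzero polynomial in these coordinates, which gives the stated ranks.

Put $u_{mi}=t_{mi}/t_{m1}$. For $i\le r$ set $\kappa_i=\theta_i=u_{r+1,i}$. For $m>r$ set $\kappa_m=1/t_{m1}$ and $b_{mi}=u_{mi}/u_{r+1,i}$. This is the required representation. The changes of variables are diffeomorphisms outside null sets, so a density is preserved. ∎

## Appendix B. Proof of Lem. 2

Rescale all signals so that $Q'=K^{-2}$, and put $\nu=1/(4\Xi)$. The hypothesis becomes $\nu^{-2}\le Q$. Write $\|y\|$ for the distance from $y$ to $\mathbb Z$.

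**Frequencies.** Draw $\psi_1,\dots,\psi_J$ independently and uniformly from $[1,2]$. For $q\neq0$,

$$\Pr\Big[\big|\textstyle\sum_j\psi_j\,q_j\cdot\omega\big|<\nu\Big]\le\dfrac{2\nu}{\max_j|q_j\cdot\omega|}.$$

These bounds sum to $1/2$. We can thus fix $\psi$ so that the frequencies $\tilde\omega_e=\psi_j\alpha_l\theta_i$, indexed by $e=(j,l,i)$, satisfy $|q\cdot\tilde\omega|\ge\nu$ for all integer vectors with $0<\|q\|_\infty\le K$.

**Steering the phases.** We use a product of kernels, as in Fourier proofs of Kronecker's theorem (see [21]). Let

$$f(y)=\frac2{K+1}\Big|\sum_{l=1}^K\sin\frac{\pi l}{K+1}\,\exp(2\pi\mathrm i\,ly)\Big|^2 .$$

This is a nonnegative trigonometric polynomial of degree $K-1$, with $\hat f(0)=1$ and $\hat f(\pm1)=\cos\frac\pi{K+1}$.

Let $\varphi$ be the probability density proportional to $x^{-4}\sin^4(\pi\nu x/2)$. Its second moment is $3/(\pi\nu)^2\le\nu^{-2}$. Both $\varphi(x)$ and $x^2\varphi(x)$ integrate to zero against $\exp(2\pi\mathrm i\,yx)$ whenever $|y|\ge\nu$.

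Given targets $t_e$, draw $X$ from

$$\varphi(x)\prod_ef(\tilde\omega_ex-t_e).$$

Expand the product in exponentials. By the choice of $\psi$, only the constant term contributes to the integral. This remains so after multiplication by $x^2$ or by one factor $\cos2\pi(\tilde\omega_ex-t_e)$. Hence the expression is a probability density, $\mathbb EX^2\le\nu^{-2}$, and $\mathbb E\cos2\pi(\tilde\omega_eX-t_e)=\cos\frac\pi{K+1}$. Since $1-\cos2\pi y\ge8\|y\|^2$, we obtain

$$\mathbb E\|\tilde\omega_eX-t_e\|^2\le K^{-2}. \tag{8}$$

**Encoding.** Let $U=(U_{jli})$ be uniform on $(\mathbb R/\mathbb Z)^{Jnr}$. Write $(\kappa_ms_m)_{m\in T}=Bg$ and use the targets $t_{jli}=U_{jli}-\psi_j\alpha_lg_i$. Put $v=\theta X+g$. By (8), $\psi_j\alpha_lv_i$ equals $U_{jli}$ modulo one, with root-mean-square error at most $1/K$.

**Rate.** Let $Y_m=h_mX+s_m+\zeta_m$. By (2),

$$\psi_j\alpha'_p\kappa_mY_m=\sum_{l,i}C_m(p;l,i)\,\psi_j\alpha_lv_i+\psi_j\alpha'_p\kappa_m\zeta_m .$$

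Receiver $m$ therefore estimates each of the $Jn'$ phases $\sum_{l,i}C_m(p;l,i)U_{jli}$ with root-mean-square error at most $\Gamma/K$.

The $n'\times nr$ integer matrix $C_m$ has rank $n'$, because the $\alpha'_p$ are rationally independent and row $m$ of $B$ is nonzero. These phases are thus jointly uniform, with differential entropy zero. Their conditional entropy given $Y_m$ is at most $Jn'\log(\sqrt{2\pi e}\,\Gamma/K)$, by the Gaussian maximum-entropy bound. As $\sqrt{2\pi e}<5$, (3) follows. ∎

## Appendix C. Proof of Th. 1

### Capacity outer bound

Fano's inequality gives $N(R-\epsilon_N)\le I(W;Y_m)$ for every $m$, with $\epsilon_N\to0$.

Split each $G_k$ into independent Gaussian parts, the first of variance $\min\{\lambda_k,P\}$. Subtract the second parts from the outputs and adjoin them to $W$. This cannot decrease $I(W;Y_m)$, and the enlarged $W$ is independent of the remaining states and the noise. We may therefore assume that $\lambda_k\le P$.

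We repeatedly use a standard consequence of the maximum-entropy bound. If $\zeta\in\mathbb R^n$ can be estimated from $F$ with mean-square error $\sigma^2$ per coordinate, then

$$H(\lfloor\zeta\rfloor\mid F)\le n\log(1+\sigma)+O(n). \tag{9}$$

Define

$$V_{m,k}=\Big\lfloor\frac{h_mX+S_m}{\sqrt{Q_k}}\Big\rfloor,\qquad\mathbf V_k=(V_{m,k})_{m\in[M]},\qquad F_k=(W,\mathbf V_0,\dots,\mathbf V_k).$$

With $\rho_k=\dim E_k$, put

$$\delta_k(m)=w_k-\tfrac1NH(V_{m,k+1}\mid F_k),\qquad\Delta_k=\rho_kw_k-\tfrac1NH(\mathbf V_{k+1}\mid F_k).$$

*One receiver.* The difference $Y_m-V_{m,d+1}$ is $Z_m$ plus an independent vector in $[0,1)^N$. Hence $I(W;Y_m\mid V_{m,d+1})\le N/2$. By (9), $H(\mathbf V_0)=O(N)$ and $H(V_{m,k+1}\mid V_{m,k})\le Nw_k+O(N)$. Expand $I(W;V_{m,0},\dots,V_{m,d+1})$ by the chain rule and condition each negative entropy term on $F_k$. This gives

$$R-\epsilon_N\le\sum_{k=0}^d\delta_k(m)+O(1),\qquad\delta_k(m)\ge-O(1). \tag{10}$$

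*One layer.* Let $T$ be a basis of the matroid $r_k$. The vector $hX+S$ lies in $E_k$ up to a term of power $O(Q_{k+1})$. By (9), $H(\mathbf V_{k+1}\mid V_{m,k+1},\,m\in T)=O(N)$. Subadditivity of entropy yields

$$\sum_{m\in T}\delta_k(m)\le\Delta_k+O(1). \tag{11}$$

By (10), this extends to all independent sets. Write $\phi_k=\phi_k(\mu)$. Applying (R1) to $\mu/\phi_k$ gives

$$\phi_k\Delta_k-\sum_m\mu_m\delta_k(m)\ge-O(1). \tag{12}$$

*The first $k+1$ layers.* Let $\Psi_k=(h_1V_{m,k+1}-h_mV_{1,k+1})_m$ and $\mathcal J=\{1\le j\le k:a_j\notin E_{j-1}\}$. The input cancels in $\Psi_k$ up to rounding, and the $a_j$ with $j\in\mathcal J$ are linearly independent modulo $h$. So $\Psi_k$ and the interferers outside $\mathcal J$ determine those in $\mathcal J$ to within $O(\sqrt{Q_{k+1}})$ per coordinate. The Gaussian rate-distortion bound gives

$$\tfrac1NH(\Psi_k\mid W)\ge\sum_{j\in\mathcal J}\tfrac12\log\frac{Q_j}{Q_{k+1}}-O(1)=\sum_{j=0}^k(\rho_j-1)w_j-O(1).$$

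Also, $\sum_{j\le k}H(\mathbf V_{j+1}\mid F_j)\ge H(\mathbf V_{k+1}\mid W)-O(N)$, and $\Psi_k$ is a function of $\mathbf V_{k+1}$. Therefore

$$\sigma_k:=\sum_{j=0}^k(w_j-\Delta_j)\ge\tfrac1NH(\mathbf V_{k+1}\mid W,\Psi_k)-O(1)\ge-O(1). \tag{13}$$

*Combination.* Set $\phi_{d+1}=0$. Summation by parts gives

$$\sum_k\phi_kw_k-\sum_{k,m}\mu_m\delta_k(m)=\sum_k(\phi_k-\phi_{k+1})\sigma_k+\sum_k\Big(\phi_k\Delta_k-\sum_m\mu_m\delta_k(m)\Big). \tag{14}$$

The ranks are nondecreasing in $k$, so $1\ge\phi_k\ge\phi_{k+1}$. By (12) and (13), every term on the right is at least $-O(1)$. Average (10) over the optimal $\mu$ to obtain $\mathcal C\le R^*+O(1)$.

### Capacity inner bound

If $P<1$ then $R^*\le1/2$, so assume $P\ge1$. By the minimax theorem there are distributions $\pi_k$ on the nonempty subsets of $[M]$ such that

$$\sum_kw_k\sum_{T\ni m}\frac{\pi_k(T)}{r_k(T)}\ge R^*\qquad\text{for every }m. \tag{15}$$

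*Superposition.* In one channel use, draw $T_k\sim\pi_k$ independently. Generate $X_0,\dots,X_d$ in order and send their sum. To generate $X_k$, apply Lem. 2 to $(k,T_k)$ with a fresh variable $U_k$ and

$$s=h\sum_{j<k}X_j+\sum_{j\le k}a_jG_j,\qquad Q=\frac{Q_k}{4(d+1)^2}.$$

Set $X_k=0$ if $w_k=0$, or if $w_k$ is too small for the parameters chosen below to exist. The total power is at most $(1+P)/4\le P/2$.

If $w_k>0$, then $\lambda_j\le Q_{k+1}$ for all $j>k$. The remaining part of the output,

$$\zeta_m=h_m\sum_{j>k}X_j+\sum_{j>k}a_{mj}G_j+Z_m,$$

then has power $O(Q_{k+1})$. We may thus take $\frac12\log(Q/Q')=w_k-O(1)$.

Let $\mathbf T=(T_k)_k$ and $\mathbf U=(T_k,U_k)_k$. Since $\mathbf U$ is independent of the state, it is the input of an ordinary memoryless multicast channel. Random coding on this channel attains $\min_mI(\mathbf U;Y_m)$. The $U_k$ are independent given $\mathbf T$, so

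$$\mathcal C\ge\min_m\sum_kI(U_k;Y_m\mid\mathbf T). \tag{16}$$

The encoder can be made deterministic. By Markov's inequality, some realization of its randomness has power at most $P$ and at most three times the mean error probability.

*Choice of frequencies.* Take a representation of $(k,T)$ as in the definition of incommensurate gains. Let $\Lambda_D$ be the additive group of values of integer polynomials of degree at most $D$ in the entries of $B$. It is free abelian, and its rank grows at most polynomially in $D$. Hence some $D$ has $\operatorname{rank}\Lambda_D\ge(1-\varepsilon)\operatorname{rank}\Lambda_{D+1}$.

Let $\alpha'$ and $\alpha$ be bases of $\Lambda_D$ and $\Lambda_{D+1}$. Then (2) holds, and the hypothesis on $\theta$ makes the numbers $\alpha_l\theta_i$ rationally independent.

Fix $K$ so large that $\log(K/5\Gamma)\ge(1-\varepsilon)\log(2K+1)$. The nonzero values $|q_j\cdot\omega|$ have a positive minimum $\eta$, independent of $J$. Thus $\Xi\le(2K+1)^{Jnr}/\eta$, and Lem. 2 applies with

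$$Jnr\log(2K+1)=w_k-O_\varepsilon(1).$$

It gives each receiver in $T$ a rate of at least $(1-\varepsilon)^2w_k/r-O_\varepsilon(1)$. Combining this with (15) and (16), and renaming $\varepsilon$, proves the inner bound.

The last assertion of the theorem follows from Lem. 1(i) and $R^*\le\frac12\log(1+P)$. ∎

## Appendix D. Proof of Th. 2

By Lem. 1(ii), $\phi_k(\mu)\ge1/\min\{k+1,M\}$, with equality for all $k$ when $\mu$ is uniform. Summation by parts gives (5).

Fix $1\le k\le M-2$. Write $r=k+1$ and $\tau=\tau_k$, and use the representation of Lem. 1(ii). Almost surely $\xi$ satisfies (R2), which is trivial when $\tau=0$. Almost surely there is also a constant $c_1$ such that

$$\Big|\sum_{i=1}^rp_i(\xi)\theta_i\Big|\ge\eta_s:=2^{-c_1s^{\tau+1}} \tag{17}$$

for every $s\ge1$ and every nonzero tuple of integer polynomials with partial degrees at most $s$ and coefficients at most $2^s$ in absolute value.

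To see this, fix $\xi$ satisfying (R2). If only $p_1$ is nonzero, (17) follows directly. Otherwise $|p_i(\xi)|\ge2^{-O(s^{\tau+1})}$ for some $i\ge2$. The vectors $(\theta_2,\dots,\theta_r)$ in a fixed box that violate (17) then have measure at most $2^{O(s^{\tau+1})}\eta_s$. There are $2^{O(s^{\tau+1})}$ tuples, so for large $c_1$ the Borel–Cantelli lemma leaves finitely many violations. Their values are almost surely nonzero, and enlarging $c_1$ removes them.

We fix $A$ with all these properties for every $k$.

### Capacity inner bound

Use the superposition of App. C. Take $T_k=[M]$ for $k\le M-2$, and let $T_k$ be a uniformly chosen singleton for $k\ge M-1$.

*Layers with $\tau=0$, and sets of rank one.* Here $B$ can be taken integral, with $\theta=1$ in the rank-one case. Let $n=n'=1$ and $\alpha_1=\alpha_1'=1$.

Since $\theta_1=1$, for $y\ge1$ only $O(yK^{r-1})$ vectors $q_j$ satisfy $|q_j\cdot\theta|\le y$. By (17), the nonzero values of $|q_j\cdot\theta|$ are at least $(2K)^{-c_1}$. Fix an integer $J\ge c_1+2$. Splitting the sum $\Xi$ into the range $\max_j|q_j\cdot\theta|\le1$ and dyadic ranges above it gives

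$$\Xi=O\Big(K^{J(r-1)}\Big[K^{c_1}+\sum_{1\le2^i\le O(K)}2^{i(J-1)}\Big]\Big)=O(K^{Jr-1}).$$

Lem. 2 therefore applies with $Jr\log K=w_k-O(1)$ and gives rate $w_k/r-O(1)$.

*Layers with $\tau\ge1$.* Let $\alpha$ list the monomials in $\xi$ with partial degrees at most $D$, and $\alpha'$ those with partial degrees at most $D-1$. Then $n=(D+1)^\tau$ and $n'=D^\tau$, and each row of $C_m$ has $r$ entries equal to one and the rest zero. Take $K=2^D$.

We claim that, for $1\le s\le D$, at most a fraction $2^{-s^{\tau+1}}$ of the vectors $q_j$ satisfy $|q_j\cdot\omega|<\eta_s/2$. View $q_j$ as a tuple $(p_1,\dots,p_r)$. Fix all its coefficients except the $(s+1)^\tau$ coefficients of $p_1$ with partial degrees at most $s$. Cover the range of each free coefficient by $2K/2^s$ intervals of length $2^s$. By (17), each resulting box contains at most one such vector. This proves the claim.

Every nonzero $q$ has $\max_j|q_j\cdot\omega|\ge\eta_D$. For a fixed integer $J>1+2^{\tau+1}c_1$, it follows that

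$$\frac\Xi{(2K+1)^{Jnr}}\le\frac2{\eta_1}+\sum_{s=1}^{D-1}\frac{2\cdot2^{-Js^{\tau+1}}}{\eta_{s+1}}=O(1).$$

Now multiply $\alpha$ and $\alpha'$ by a common factor $2^{-O(D)}$ so that all their entries lie in $[-1,1]$. Then $\Gamma=O(1)$ and

$$\log(4K\Xi)\le JrD^{\tau+1}+O(D^\tau).$$

Lem. 2 thus applies with some $D$ satisfying $JrD^{\tau+1}=w_k-O(D^\tau)$. Its rate is

$$JD^\tau(D-O(1))=w_k/r-O\big(w_k^{\tau/(\tau+1)}\big).$$

Inserting these rates in (16) proves the right-hand inequality of (6).

### Two lemmas for the outer bound

**Lemma 3** (after Li [17, Lem. 4 and Prop. 5]). Let $\mathcal H=-\mathcal H\subset\mathbb R^N$ be compact with nonempty interior. Suppose that $\mathcal H+\mathcal H$ and the dilates $\xi_1\mathcal H,\dots,\xi_\tau\mathcal H$ are each covered by $L\ge2$ translates of $\mathcal H$. If $p$ is an integer polynomial with $\mathrm{size}(p)\le D$, where $D\ge1$, then $p(\xi)\mathcal H$ is covered by $L^{O_\tau(D)}$ translates of $\mathcal H$.

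*Proof:* Let $\chi(u)$ be the base-$L$ logarithm of the least number of translates of $\mathcal H$ covering $u\mathcal H$. Then

$$\chi(uv)\le\chi(u)+\chi(v),\qquad\chi(u\pm v)\le\chi(u)+\chi(v)+1.$$

In particular $\chi(n)=O(\log(2+|n|))$ for integers $n$.

Let $f$ be a real polynomial of degree less than $b$, and let $\chi(z_0)\le b$. We show that

$$\chi(f(z_0))\le2\chi_f+O(b^2),\qquad\text{where }\chi_f=\max_{t\in\{1,\dots,2b\}}\chi(f(t)). \tag{18}$$

Put $\mathcal U=\mathcal H-f(z_0)\mathcal H$. Choose Borel maps $x,y:\mathcal U\to\mathcal H$ with $v=y(v)-f(z_0)x(v)$. To $(v,u)\in\mathcal U^b\times\mathcal H^b$ associate the vector polynomial

$$\Phi(z)=\sum_{j=0}^{b-1}\big(y(v_j)-f(z)x(v_j)\big)(z-z_0)^j+\sum_{j=0}^{b-1}u_j(z-z_0)^{b+j},$$

of degree less than $2b$.

For $j<b$, its coefficient of $(z-z_0)^j$ is $v_j$ plus a function of $v_0,\dots,v_{j-1}$. Its coefficient of $(z-z_0)^{b+j}$ is $u_j$ plus a function of $v$. The map from $(v,u)$ to the coefficients is thus a composition of shears and preserves volume. Passing to the values $\Phi(1),\dots,\Phi(2b)$ multiplies volume by the Vandermonde factor $\prod_{s<t}(t-s)^N\ge1$.

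Each value $\Phi(t)$ lies in

$$\sum_{j<2b}(t-z_0)^j\mathcal H+f(t)\sum_{j<b}(t-z_0)^j\mathcal H.$$

Since $\chi(t-z_0)=O(b)$, Horner's rule covers this set by $L^{\chi_f+O(b^2)}$ translates of $\mathcal H$. Therefore

$$\mathrm{vol}(\mathcal U)^b\,\mathrm{vol}(\mathcal H)^b\le\big(L^{\chi_f+O(b^2)}\,\mathrm{vol}(\mathcal H)\big)^{2b}.$$

By Ruzsa covering, $f(z_0)\mathcal H$ is covered by $\mathrm{vol}(\mathcal U)/\mathrm{vol}(\mathcal H)$ translates of $\mathcal H+\mathcal H$. This proves (18).

Now take $b=\lfloor\sqrt D\rfloor+1$. Write $p(\xi)$ as an integer polynomial of partial degrees less than $b$ in the $2\tau$ numbers $\xi_l$ and $\xi_l^b$. Each of these has $\chi\le b$. If all of them are replaced by integers in $[1,2b]$, the value is an integer with $O_\tau(b^2)$ bits. Restore the arguments one at a time using (18). This gives $\chi(p(\xi))=O_\tau(b^2)$. ∎

**Lemma 4.** Let $\tau\ge1$, let $\xi$ satisfy (R2), and fix $\vartheta\in\mathbb R$. For every $w\ge1$ there is an integer polynomial $p$ with $\mathrm{size}(p)=O(w^{1/(\tau+1)})$ and $|p(\xi)-\vartheta|=O(2^{-w})$.

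*Proof:* At least $2^{D^{\tau+1}}$ polynomials have partial degrees at most $D$ and integer coefficients in $[0,2^D]$. Their values at $\xi$ lie in an interval of length $2^{O(D)}$. For large $D$, the difference of two of them is a nonzero $p$ of size $O(D)$ with $|p(\xi)|\le2^{-D^{\tau+1}/2}$.

Together with (R2), this gives constants $c_2,y_0>0$ such that each $y\ge y_0$ admits a polynomial $p$ of size $O(y^{1/(\tau+1)})$ with

$$c_2y\le-\log|p(\xi)|\le y.$$

Replace $y$ by $y+\log|p(\xi)|$ and repeat until it falls below $y_0$. The successive values decrease geometrically, and size is subadditive under products. The product $q_y$ of the polynomials used therefore satisfies

$$\mathrm{size}(q_y)=O(y^{1/(\tau+1)}),\qquad2^{-y}\le|q_y(\xi)|\le2^{y_0-y}.$$

For $0\le y<y_0$ take $q_y=1$. The greedy expansion of $\vartheta$ in $q_0(\xi),\dots,q_{\lceil w\rceil}(\xi)$ has bounded integer digits and error $O(2^{-w})$. It provides $p$. ∎

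### Capacity outer bound

Put $\gamma=1+\max\{R^*-\mathcal C,0\}$ and $w=w_k$. In view of Th. 1, it suffices to show that $w^{\tau/(\tau+1)}=O(\gamma)$ for each $1\le k\le M-3$. We may assume $w\ge1$. Steps 1–4 also hold for $k=M-2$.

*Step 1: the layer is nearly tight.* Take a code with $R-\epsilon_N\ge\mathcal C-1$, and let $\mu$ be uniform in App. C. By (10), the left side of (14) is at most $O(\gamma)$. Each term on the right is at least $-O(1)$, so each is $O(\gamma)$.

Since $\phi_j>\phi_{j+1}$ for $j\le M-2$, both $\sigma_{k-1}$ and $\sigma_k$ are $O(\gamma)$. Hence $\Delta_k=w+O(\gamma)$.

The left side of (12) is $1/r$ times the average of $\Delta_k-\sum_{m\in T}\delta_k(m)$ over all $r$-element sets $T$. By (11), each of these differences is $O(\gamma)$. Comparing sets that differ in one element gives $\delta_k(m)=w/r+O(\gamma)$ for every $m$. Using also (13), we conclude that

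$$H(V_{m,k+1}\mid F_k)\le N\Big(\frac{kw}r+O(\gamma)\Big),\qquad H(\Psi_k\mid F_k)\ge N\big(kw-O(\gamma)\big). \tag{19}$$

*Step 2: from entropies to sets.* Take many independent copies of the block, and let $N$ now denote their total length. Put $\mathcal N=2^{Nkw/r}$, and write $x\lesssim y$ for $x\le2^{O(\gamma N)}y$. A *cube* is an integer translate of $[0,1)^N$. By a volume estimate, a ball of radius $O(\sqrt N)$ meets $2^{O(N)}$ cubes.

By (19) and the law of large numbers, there is a value of $F_k$ given which the following hold together with probability at least $1/2$:

- the observed value of each $V_{m,k+1}$ has conditional probability $\gtrsim\mathcal N^{-1}$;
- the observed value of $\Psi_k$ has conditional probability $\lesssim\mathcal N^{-r}$;
- $\mathbf V_{k+1}$ is within distance $O(\sqrt N)$ of $E_k\otimes\mathbb R^N$.

From this event keep one value $v=(v_m)_m$ of $\mathbf V_{k+1}$ for each value of $\Psi_k=(v_m-v_1)_m$. This leaves $\gtrsim\mathcal N^r$ points, and each $v_m$ takes $\lesssim\mathcal N$ values.

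Put $x_i=\lfloor\theta_iv_i\rfloor$ for $i\le r$, and let $\Omega$ be the set of the resulting tuples $x$. Then:

- **(a)** $|\Omega|\gtrsim\mathcal N^r$.
- **(b)** For each $m$, the values of $\sum_ib_{mi}x_i$ on $\Omega$ meet $\lesssim\mathcal N$ cubes.
- **(c)** The cubes containing $x_i-\theta_ix_1$, $2\le i\le r$, determine $x\in\Omega$ up to $\lesssim1$ choices.
- **(d)** After an integer translation, $\|x_1\|_\infty=O(2^w)$ on $\Omega$.

Indeed, (b) holds because $\sum_ib_{mi}x_i$ is within $O(\sqrt N)$ of $\kappa_mv_m$. Next, $x_i-\theta_ix_1=\theta_i(v_i-v_1)+O(1)$ coordinatewise. By (7), the cubes in (c) therefore determine $\Psi_k$ to within distance $O(\sqrt N)$, and hence determine $v$ up to $2^{O(N)}$ choices. This gives (a) and (c). Finally, (d) holds because $F_k$ contains $V_{1,k}$. The translation changes cube counts by factors $2^{O(N)}$ only.

*Step 3: small difference sets.* Let $\mathcal X_i$ be the set of values of $x_i$ on the current $\Omega$. By (b), $|\mathcal X_i|\lesssim\mathcal N$.

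Discard the values of $x_i$ that occur fewer than $|\Omega|/(2|\mathcal X_i|)$ times. Fix all coordinates except $x_i$ and one other coordinate $x_j$, in such a way that $\gtrsim\mathcal N^2$ points remain. By (b) with $m=r+1$, the sum $x_i+x_j$ takes $\lesssim\mathcal N$ values on these points.

The Balog–Szemerédi–Gowers theorem gives a set of $\gtrsim\mathcal N$ retained values of $x_i$ whose difference set has size $\lesssim\mathcal N$. Keep all the points of $\Omega$ with $x_i$ in this set. Each retained value occurs $\gtrsim\mathcal N^{r-1}$ times, so (a) persists. After doing this for $i=1,\dots,r$, we have (a)–(d) and

$$|\mathcal X_i-\mathcal X_i|\lesssim\mathcal N\lesssim|\mathcal X_i|\qquad\text{for every }i.$$

*Step 4: one nearly invariant set.* Write $\mathcal U\prec\mathcal V$ if $\lesssim1$ translates of $\mathcal V$ cover $\mathcal U$. Put

$$\mathcal H_i=\mathcal X_i-\mathcal X_i+[-1,1]^N.$$

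The Plünnecke–Ruzsa inequality and Ruzsa covering give $\mathcal H_i+\mathcal H_i\prec\mathcal H_i$.

Suppose that $m>r$, $i\ne j$ and $b_{mj}=1$. By (a) and (b), we can fix the coordinates other than $x_i,x_j$, and the cube containing $x_j+b_{mi}x_i$, so that $\gtrsim\mathcal N$ points remain. On these points $x_i$ determines $x_j$. Their values of $x_i$ thus form a set $\mathcal U\subseteq\mathcal X_i$ with

$$|\mathcal U|\gtrsim\mathcal N,\qquad b_{mi}(\mathcal U-\mathcal U)\subseteq\mathcal H_j.$$

Ruzsa covering gives $\mathcal X_i\prec\mathcal U-\mathcal U$. It follows that $b_{mi}\mathcal X_i\prec\mathcal H_j$, and then that $b_{mi}\mathcal H_i\prec\mathcal H_j$.

Taking $m=r+1$ shows that $\mathcal H_i\prec\mathcal H_j$ for all $i,j$. Taking $j=1$ then shows that $\xi_l\mathcal H_1\prec\mathcal H_1$ for every $l$. So $\mathcal H=\mathcal H_1$ satisfies the hypotheses of Lem. 3 with $L=2^{O(\gamma N)}$. Moreover $\mathcal X_i\prec\mathcal H$ for every $i$, and each translate of $\mathcal H$ meets $\lesssim\mathcal N$ cubes.

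*Step 5: counting.* Put $D=w^{1/(\tau+1)}$. By Lem. 4, choose polynomials $p_i$ of size $O(D)$ with $|p_i(\xi)-\theta_i|=O(2^{-w})$. By (d),

$$x_i-\theta_ix_1=x_i-p_i(\xi)x_1+O(1)$$

coordinatewise. By Lem. 3, these values meet at most $2^{O(\gamma DN)}\mathcal N$ cubes for each $2\le i\le r$. Properties (a) and (c) now give

$$\mathcal N^r\le2^{O(\gamma DN)}\mathcal N^{r-1}.$$

Hence $w=O(\gamma D)$, that is, $w^{\tau/(\tau+1)}=O(\gamma)$. Summing over $k$ proves the left-hand inequality of (6). ∎

**Proof of Remark 1.** In that example the ranks are those of Lem. 1(ii), so (5) holds. For $k=1$, relation (7) reads $v_3=2v_2-v_1$, and thus $\theta_2=-2$. Steps 1–4 use no Diophantine assumption. They show that $x_2+2x_1$ meets $\lesssim\mathcal N$ cubes. Then (a) and (c) give $\mathcal N^2\lesssim\mathcal N$, that is, $w_1=O(\gamma)$. ∎
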